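\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\fp}{{\mathfrak p}}
\newcommand{\val}{\mathrm{val}\:}
\newcommand{\tr}{\mathrm{trace}\:}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf Polynomial-time solvability of Lasserre's hierarchy without interior points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasserre's hierarchy bounds the minimum of a polynomial on a compact semi-algebraic set
$K\subset\R^n$ by semidefinite programming (SDP) relaxations of increasing order $d$. Josz and
Henrion showed that a ball constraint in the description of $K$ closes the duality gap at every
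order. A zero gap does not by itself make an SDP tractable. We prove that, for every fixed rational
description containing a ball constraint, the relaxation of order $d$ can be solved to accuracy
$\varepsilon$, with an exact rational sum-of-squares certificate, in time polynomial in $d$,
$\log(1/\varepsilon)$ and the bit size of the objective. No interior point, constraint qualification
or radicality is assumed. The result follows from an error bound for the moment relaxations whose
H\"older exponent does not depend on $d$ and whose constant is $\exp(O(d^{2n-1}))$. The power $2n-1$
is optimal for every $n\geq2$, already for quadratic constraints.
\end{abstract}

\section{Introduction}

Let $f,g_1,\ldots,g_m\in\R[x]$ be polynomials in $x=(x_1,\ldots,x_n)$, and consider the polynomial
optimization problem (POP)
\begin{equation}\label{eq:pop}
\begin{array}{ll}
\inf_x & f(x)\\
\mathrm{s.t.} & g_i(x)\geq0,\quad i=1,\ldots,m.
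\end{array}
\end{equation}
An equation is written as two opposite inequalities. We make only one assumption on the feasible set
\[
K:=\{x\in\R^n \::\: g_i(x)\geq0,\ i=1,\ldots,m\}.
\]

\begin{assumption}\label{ball}
The set $K$ is nonempty, and $g_m(x)=R^2-\sum_{j=1}^n x_j^2$ for some $R>0$.
\end{assumption}

Lasserre \cite{lasserre} associated with (\ref{eq:pop}) a sequence of semidefinite programming (SDP)
relaxations, indexed by an order $d$. Each has a moment side and a sum-of-squares (SOS) side, and
their values converge to the minimum by Putinar's theorem \cite{putinar}. Josz and Henrion \cite{jh}
proved that under Assumption \ref{ball} the two sides have the same value at every order, even if
$K$ has empty interior. Their concern was that SDP algorithms should work on these relaxations.

This takes more than a zero gap. The ellipsoid and interior point methods run in polynomial time
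when nearly optimal solutions of at most exponential magnitude exist and a starting point is
available \cite{gls,dkv}. Without strict feasibility, the general error bound of Sturm \cite{sturm}
has a H\"older exponent which may be exponentially small in the size of the matrices, and nearly
optimal dual solutions may need exponentially many digits. O'Donnell \cite{odonnell} showed that
this happens for SOS certificates with explicitly bounded variables, and asked when it can be
excluded. Raghavendra and Weitz \cite{rw} and Hakoniemi \cite{hakoniemi} gave Boolean examples. In
all these examples the number of variables grows. They leave open the situation for which the
hierarchy was designed, where the constraints are given and the order grows.

The known positive results need additional hypotheses. The criteria of Raghavendra and Weitz
\cite{rw} and of Gribling, Polak and Slot \cite{gps} ask for a feasible moment matrix whose nonzero
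eigenvalues are not too small and whose kernel is derivable from the equality constraints in low
degree. As shown in \cite{gps}, it is enough that $K$ contain a ball which is not too small.
Bortolotti, Mastrolilli and Vargas \cite{bmv} allow approximate derivations of the equations valid
on $K$, at the price of a higher order. See also \cite{mastrolilli} for Boolean problems and
\cite{gmv} for the unconstrained SOS cone.

In this paper we prove that no additional hypothesis is needed. Fix any constraints satisfying
Assumption \ref{ball}. Then a vector which violates the moment relaxation of order $d$ by at most
$\eta$ lies within distance
\[
\exp(Cd^{2n-1})\,\eta^{\theta}
\]
of a feasible one, where $C$ and $\theta>0$ do not depend on $d$ (Theorem \ref{th:error}).
Consequently there are $\varepsilon$-optimal SOS certificates, of the same order, whose magnitude has
logarithm $O(d^{2n-1}+\log(1/\varepsilon))$ (Theorem \ref{th:size}), and for rational data such
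certificates can be computed in polynomial time (Theorem \ref{th:time}). The power $2n-1$ can be
replaced by $1$ in the usual regular situations, but it is optimal in general
(Theorem \ref{th:sharp}). The constants depend on the constraints and we do not estimate them. The
examples of \cite{odonnell} show that they cannot be polynomially bounded in $n$.

As in \cite{rw}, the proof removes a kernel and then uses a well-conditioned feasible point. The
kernel is governed by the support of the quadratic module generated by the constraints, an idea due
to Marshall \cite{marshall} and to Baldi and Mourrain \cite{bm}. The difficulty is that the zero set
of this support can be larger than the Zariski closure of $K$. In that case no measure on $K$
provides the required point. We build it from a chain of valuations, supplied by the
Br\"ocker--Prestel theorem on quadratic forms, which Jacobi and Prestel \cite{jp} used to study the
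hypothesis of Putinar's theorem. Our construction is a quantitative analogue of the classical lifting
of semiorderings from a residue field \cite{pd}.

\section{Proof of the error bound}

Assumption \ref{ball} is in force throughout. Let $g_0:=1$, $d_i:=\lceil(\deg g_i)/2\rceil$ and
$d_{\min}:=\max_i d_i$. Let $\R[x]_d$ be the space of polynomials of degree at most $d$, and $v_d$
its vector of monomials. We identify a vector $y=(y_\alpha)_{|\alpha|\leq2d}$ with the linear
functional $L_y$ on $\R[x]_{2d}$ such that $L_y(x^\alpha)=y_\alpha$. The localizing matrix
$M_{d-d_i}(g_iy)$ is the matrix of the quadratic form $p\mapsto L_y(g_ip^2)$ on $\R[x]_{d-d_i}$. For
$d\geq d_{\min}$ and $f\in\R[x]_{2d}$, the relaxation of order $d$ is the pair
\[
(P_d)~:~
\begin{array}{ll}
\inf_y & L_y(f)\\
\mathrm{s.t.} & y_0=1\\
& M_{d-d_i}(g_iy)\succeq0,\quad i=0,\ldots,m
\end{array}
\]
and
\[
(D_d)~:~
\begin{array}{ll}
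\sup_{z,Z} & z\\
\mathrm{s.t.} & f-z=\sum_{i=0}^m g_i\,v_{d-d_i}^TZ_iv_{d-d_i}\\
& Z_i\succeq0,\quad i=0,\ldots,m.
\end{array}
\]
We use the following notation:
\begin{itemize}
\item $\val P_d$: the value of $P_d$, and $\tr Z:=\sum_i\tr Z_i$;
\item $\cP_d(\eta)$: the vectors $y$ with $y_0=1$ and $M_{d-d_i}(g_iy)\succeq-\eta\,\Id$ for all $i$;
\item $\cP_d:=\cP_d(0)$: the feasible set of $P_d$, which is nonempty because $K$ is;
\item $\|p\|$ and $\|p\|_2$: the $\ell_1$ and $\ell_2$ norms of the coefficients of $p$. Functionals
carry the norm $\|\cdot\|_\infty$ dual to $\|\cdot\|$;
\item $Q$: the quadratic module of all finite sums of polynomials $g_ip^2$, $0\leq i\leq m$;
\item $I$: the radical of the ideal $Q\cap-Q$;
\item $\fp_j$ and $V_j\subset\C^n$: the minimal primes over $I$ and their zero sets.
\end{itemize}
The elements of $I$ vanish on $K$. We call $V_j$ \emph{hidden} if $K\cap V_j$ is not Zariski dense in
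$V_j$, and we set
\[
\kappa:=\max\big(\{1\}\cup\{2\dim V_j-1 \::\: V_j\text{ hidden}\}\big)\leq2n-1.
\]
The letters $C$ and $c$ denote positive constants, which may change from one occurrence to the next.
They depend on the fixed algebraic data, but never on $d$, $f$, $\varepsilon$ or $\eta$.

A finite family $(h_i)$ of nonzero elements of a field $F$ is \emph{strongly anisotropic} if a
relation $\sum_{i,l}h_ia_{il}^2=0$ in $F$ forces all $a_{il}$ to vanish. If such a family is nonempty
then $F$ is real, meaning that $-1$ is not a sum of squares. The first lemma is standard, see
\cite[Section 2.1]{marshall}.

\begin{lemma}\label{lem:prime}
For each $j$, the nonzero images of $g_0,\ldots,g_m$ in the fraction field of $\R[x]/\fp_j$ form a
strongly anisotropic family.
\end{lemma}

\begin{proof}
After clearing denominators, it suffices to show that $a,b\in Q$ and $a+b\in\fp_j$ imply $a\in\fp_j$.
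Since $\fp_j$ is minimal over $Q\cap-Q$, there are $q\notin\fp_j$ and an odd integer $s$ with
$q^2(a+b)^s\in Q\cap-Q$. Every term $q^2a^lb^{s-l}$ of the expansion is in $Q$, because one of the
two exponents is even. Hence $q^2a^s\in Q\cap-Q\subset\fp_j$.
\end{proof}

Suppose that $F$ has a discrete valuation with uniformizer $t$, and that $h_i$ has order $\nu_i$. The
residues of the units $h_it^{-\nu_i}$ form two \emph{residue families}, according to the parity of
$\nu_i$. By looking at the terms of lowest order in a relation, one sees that
\begin{equation}\label{eq:springer}
\text{if both residue families are strongly anisotropic, then so is $(h_i)$.}
\end{equation}
A general valuation with value group $\Gamma$ has one residue family for each class in
$\Gamma/2\Gamma$, defined up to squares and a common factor. The theorem of Br\"ocker and Prestel
(\cite{brocker}, \cite[Section 6.1]{pd}) is a converse to (\ref{eq:springer}): \emph{if a nonempty
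family is strongly anisotropic, then either its members have the same sign in some ordering of $F$,
or $F$ has a nontrivial valuation with real residue field whose residue families are all strongly
anisotropic.} We need this valuation to come from a prime divisor. Refinements of this kind go back
to Sch\"ulting \cite{schulting}, and we include a proof.

\begin{lemma}\label{lem:divisor}
Let $F$ be a finitely generated extension of $\R$ of transcendence degree $k$, and let $(h_i)$ be a
nonempty strongly anisotropic family in $F$. Then one of the following holds.
\begin{itemize}
\item[(a)] All $h_i$ have the same sign in some ordering of $F$.
\item[(b)] We have $k\geq2$ and $\R(\xi,t)\subset F\subset E((t))$, where $E$ is a real finitely
generated extension of $\R$ with transcendence basis $\xi=(\xi_1,\ldots,\xi_{k-1})$, and both
$t$-adic residue families are strongly anisotropic in $E$.
\end{itemize}
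\end{lemma}

\begin{proof}
Suppose that (a) fails, and let $v$ be the valuation given by the Br\"ocker--Prestel theorem. It is
trivial on $\R$, since its residue field is real. By resolution of singularities \cite{hironaka}, $F$
has a smooth projective model on which the zeros and poles of the $h_i$ lie in a simple normal
crossings divisor. The local ring $\mathcal O$ at the center of $v$ has dimension $s\geq1$. It has
regular parameters $t_1,\ldots,t_s$ such that
\[
h_i=e_i\,t_1^{\alpha_{i1}}\cdots t_s^{\alpha_{is}}
\]
with units $e_i$ and vectors $\alpha_i\in{\mathbb Z}^s$.

Fix a class modulo $2$ for the vector $\alpha_i$. The residues of the corresponding $e_i$ form, up to
squares and a common factor, part of a residue family of $v$. They are therefore strongly anisotropic
in the residue field of $v$, and in its subfield $\mathcal O/(t_1,\ldots,t_s)$. Apply
(\ref{eq:springer}) to the $t_l$-adic valuation on the fraction field of
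$\mathcal O/(t_1,\ldots,t_{l-1})$, successively for $l=s,\ldots,2$. This shows that both residue
families for $t:=t_1$ are strongly anisotropic in the fraction field $E$ of $\mathcal O/(t_1)$. The
field $E$ is real and finitely generated, of transcendence degree $k-1$.

Lift a transcendence basis of $E$ to elements $\xi$ of $F$. By Hensel's lemma the $t$-adic completion
of $F$ has a coefficient field containing $\R(\xi)$, which gives the inclusions in (b). Finally, if
$k=1$ then $E=\R$ and each residue family has constant sign. One of the two orderings of $\R((t))$
would then give (a).
\end{proof}

Next we compare norms. The complex zero set $V$ of a real prime ideal is irreducible and has smooth
real points \cite{bcr}. Let $k=\dim V$. A \emph{patch} of $V$ is a set $\varphi(B)$, where
$B\subset\R^k$ is a compact box with nonempty interior and $\varphi$ is a holomorphic map of generic
rank $k$ from a connected neighborhood of $B$ in $\C^k$ to $V$. If $k=0$, the patch is the point $V$.

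\begin{lemma}\label{lem:norm}
Take finitely many real prime ideals of $\R[X_1,\ldots,X_\ell]$ and a patch of each of their zero
sets. Let $S$ be the union of the patches. Modulo the intersection of the ideals, every polynomial
$P$ of degree at most $d$, $d\geq1$, is congruent to a polynomial $P'$ of degree at most $d$ with
$\|P'\|\leq C^d\sup_S|P|$.
\end{lemma}

\begin{proof}
Let $V$ be the union of the zero sets, and let $\hat V\subset\C^{\ell+1}$ be the closure of
$\{\lambda(1,X):\lambda\in\C,\ X\in V\}$. Let $\hat P$ be the homogenization of $P$ in degree $d$.

Sadullaev's theorem \cite{sadullaev} says that, on an irreducible algebraic set, a polynomial of
degree $d$ which is bounded by $1$ on a fixed nonpluripolar compact set is bounded by $C^d$ on any
other fixed compact set. The set $\{\lambda(1,X):|\lambda|\leq1,\ X\in S\}$ is nonpluripolar in each
component of $\hat V$, since it contains a real box in suitable local coordinates. Hence
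$|\hat P|\leq C^d\sup_S|P|$ on any fixed compact subset of $\hat V$.

By Cartan's Theorem B, restriction maps the entire functions onto the Fr\'echet space of holomorphic
functions on $\hat V$ \cite{gr}. By the open mapping theorem, $\hat P|_{\hat V}$ therefore has an
entire extension $H$ bounded by $C^d\sup_S|P|$ on the unit polydisc. As $\hat V$ is a cone, the
homogeneous part $H_d$ of degree $d$ also agrees with $\hat P$ on $\hat V$. Let $P'$ be obtained from
$H_d(1,X)$ by taking real parts of the coefficients. Then $P-P'$ vanishes on $V$, which is invariant
under conjugation, and Cauchy's inequalities give the bound on $\|P'\|$.
\end{proof}

For a finite tuple $u$ in an extension of $\R$, let $\R[u]_d$ be the space of values $P(u)$ with
$\deg P\leq d$. On this space we use the norm
\[
|a|_{u,d}:=\min\{\|P\| \::\: \deg P\leq d,\ P(u)=a\}.
\]
It is nonincreasing in $d$, and $|ab|_{u,d+d'}\leq|a|_{u,d}|b|_{u,d'}$. The \emph{locus} of $u$ is the
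complex zero set of the ideal of relations of $u$. The next lemma is the main step of the paper.

\begin{lemma}\label{lem:main}
Let $F=\R(u)$ have transcendence degree $k$, and let $(h_i)$ be a nonempty family in $\R[u]$ which is
strongly anisotropic in $F$. Let $\lambda=\max(1,2k-1)$. For every large $d$ there is a linear
functional $L$ on $\R[u]$ such that
\[
|L(a)|\leq|a|_{u,3d},\qquad L(h_ip^2)\geq\exp(-Cd^\lambda)\,|p|_{u,d}^2
\]
for all $a\in\R[u]_{3d}$, $p\in\R[u]_d$ and all $i$. One can take $\lambda=1$ if the locus $V$ of $u$
has a smooth real point where the $h_i$ are all positive or all negative.
\end{lemma}

\begin{proof}
Write $|p|$ for $|p|_{u,d}$. Suppose first that such a smooth real point exists. A real chart there
gives a patch $\varphi(B)$ on which $\pm h_i\geq c$, with a common sign. The gradient of
$p\circ\varphi$ is at most $C^d|p|$ on $B$, and $\sup_B|p\circ\varphi|\geq C^{-d}|p|$ by Lemma
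\ref{lem:norm}. Hence, with a larger $C$, we have $|p\circ\varphi|\geq C^{-d}|p|$ on a subset of $B$
of volume at least $C^{-d}$. The functional $L(a)=\pm C^{-d}\int_Ba\circ\varphi$, with $C$ large,
then has the required properties for $\lambda=1$.

By the Artin--Lang theorem \cite{bcr}, this covers case (a) of Lemma \ref{lem:divisor}, and in
particular $k\leq1$. We proceed by induction on $k$ in case (b). Let $[a]_j\in E$ denote the
coefficient of $t^j$ in $a\in F$.

\medskip\noindent\emph{Step 1: growth of the coefficients.}
We claim that there are an integer $b\geq0$ and a finite tuple $w$, containing $\xi$ and generating
$E$, such that every $a\in\R[u]_D$ has order at least $-bD$ and satisfies
\begin{equation}\label{eq:eisenstein}
\big|[a]_j\big|_{w,\,j+(b+1)D}\leq C^{\,j+(b+1)D}\,|a|_{u,D},\qquad j\geq-bD.
\end{equation}
This is Eisenstein's classical argument. Choose $b$ so that the entries of $t^b(1,u)$ are power
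series, and let $\sigma$ be one of them. It is algebraic over $\R(\xi,t)$, hence a simple root of
some $P(t,Y)\in E[t,Y]$. Let $\mu$ be the order of $\partial_YP(t,\sigma)$ and let $N>\mu$. Write
$\sigma=\sigma_0+t^N\sigma_1$ with $\sigma_0\in E[t]$ and $\sigma_1\in tE[[t]]$. Expanding $P$ at
$\sigma_0$ and dividing by $t^{N+\mu}$ gives an equation
\[
\sigma_1=t\,G(t,\sigma_1),\qquad G\in E[t,Y].
\]
So $[\sigma_1]_j$ is a polynomial of degree at most $j$ in the nonzero coefficients of $G$, with
nonnegative integer coefficients. The sum of these integers is the $j$th coefficient of the solution
obtained when all nonzero coefficients of $G$ are replaced by $1$. That solution is analytic by the
implicit function theorem, so the sum is at most $C^j$.

Include in $w$ the coefficients of $\sigma_0$ and $G$ for each $\sigma$. Then
$|[\sigma]_j|_{w,j+1}\leq C^{j+1}$. Now $t^{bD}a$ is a combination of products of $D$ such series,
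with weights of $\ell_1$ norm $|a|_{u,D}$. The coefficient of $t^{j+bD}$ in each product is a sum of
at most $2^{j+(b+1)D}$ terms. This proves (\ref{eq:eisenstein}).

\medskip\noindent\emph{Step 2: an early coefficient is large.}
Let $\psi$ be a chart at a smooth real point of the locus of $w$, holomorphic and bounded on a
connected complex neighborhood $\Omega$ of a box $B\subset\R^{k-1}$. By (\ref{eq:eisenstein}) there is
$C_0\geq1$ such that $|[a]_j\circ\psi|\leq C_0^{j+(b+1)D}|a|_{u,D}$ on $\Omega$. Let
$\rho=1/(2C_0)$. The map
\[
a\mapsto\sum_j([a]_j\circ\psi)\,\tau^j
\]
is an injective homomorphism from $\R[u]$ to the holomorphic functions on
$\Omega\times\{0<|\tau|<2\rho\}$. It has the form $a\mapsto a\circ\varphi$, where $\varphi$, the image
of $u$, takes values in $V$. Since $\xi$ and $t$ are rational functions of $u$, the map
$(\xi\circ\psi,\tau)$ factors through $\varphi$ on a dense open set. The former has generic rank $k$,
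hence so does $\varphi$. Thus $\varphi(B\times[\rho/2,\rho])$ is a patch.

For $p\in\R[u]_d$, the supremum of $p$ in absolute value on this patch is at least $C^{-d}|p|$, by
Lemma \ref{lem:norm}. For an integer $C_1$, the terms with $j>C_1d$ contribute at most
$2^{-C_1d}C_0^{(b+1)d}|p|$. This is at most half the supremum if $C_1$ is large enough. There are
$O(d)$ other terms, and $|\tau|^j\leq C^d$ in each of them. Therefore
\begin{equation}\label{eq:early}
\sup_B\big|[p]_{j_0}\circ\psi\big|\geq C^{-d}|p|\quad\text{for some } j_0\leq C_1d.
\end{equation}

\medskip\noindent\emph{Step 3: the functional.}
Let $C_2=2C_1+1$. Let $\Delta$ be a constant multiple of $d$, so large that (\ref{eq:eisenstein})
bounds the norm $|\cdot|_{w,\Delta}$ whenever $D\leq3d$ and $j\leq(C_2+2b+1)d$. For large $d$, all
coefficients used below are in this range.

Apply the induction hypothesis in degree $\Delta$ to the two residue families, which consist of the
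leading coefficients of the $h_i$. For an empty family take the zero functional. We obtain
functionals $L_j$ on $\R[w]$, depending only on the parity of $j\in{\mathbb Z}$, with
$|L_j(a)|\leq|a|_{w,3\Delta}$ and
\[
L_\nu([h]_\nu\,q^2)\geq\beta\,|q|_{w,\Delta}^2,\qquad\beta:=\exp(-Cd^{2k-3}),
\]
whenever $h$ is one of the $h_i$, $\nu$ is its order and $q\in\R[w]_\Delta$.

Let $A=\exp(C_3d^{2k-3})$, where the large constant $C_3$ is chosen last. For an integer
$1\leq J\leq C_2d$, define
\begin{equation}\label{eq:LJ}
L^J(a):=\sum_{j\leq J}\omega_j\,L_j([a]_j),\qquad\omega_j:=A^{(J-j)^2}.
\end{equation}
For $h$ and $\nu$ as above and $p\in\R[u]_d$, we have
\begin{equation}\label{eq:expand}
L^J(hp^2)=\sum_{\substack{l\geq0,\ j,j'\\ \nu+l+j+j'\leq J}}
\omega_{\nu+l+j+j'}\,L_{\nu+l+j+j'}\big([h]_{\nu+l}[p]_j[p]_{j'}\big).
\end{equation}
Put $n_j=|[p]_j|_{w,\Delta}$. By (\ref{eq:eisenstein}), $n_j\leq C^d|p|$ and
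$|[h]_{\nu+l}|_{w,\Delta}\leq C^{l+1}$. Moreover $\omega_{j+l}\leq A^{-l}\omega_j$ when $j+l\leq J$.
So the absolute value of a term of (\ref{eq:expand}) is at most
\[
C^{l+1}A^{-l}\,\omega_{\nu+j+j'}\,n_jn_{j'}.
\]
Call $j$ \emph{low} if $\nu+2j\leq J$. For low $j$ let $\zeta_j=\omega_{\nu+2j}^{1/2}n_j$, and let
$\zeta=(\sum_j\zeta_j^2)^{1/2}$. We split (\ref{eq:expand}) into three parts.

The terms with $l=0$ and $j=j'$ add up to at least $\beta\zeta^2$.

If $j$ and $j'$ are both low, then
\[
\omega_{\nu+j+j'}=A^{-(j-j')^2}\,\omega_{\nu+2j}^{1/2}\,\omega_{\nu+2j'}^{1/2}.
\]
By the Cauchy--Schwarz inequality, the remaining terms with two low indices have total absolute
value at most
\[
\zeta^2\sum_{\substack{l\geq0,\ s\in{\mathbb Z}\\(l,s)\neq(0,0)}}C^{l+1}A^{-l-s^2}
\leq CA^{-1}\zeta^2\leq\tfrac12\beta\zeta^2,
\]
provided that $C_3$ is large.

If $j'$ is not low, then $j$ is low and $0\leq J-\nu-j-j'\leq(J-\nu-2j)/2$. Hence
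$\omega_{\nu+j+j'}\leq\omega_{\nu+2j}^{1/2}$. These terms and the symmetric ones have total absolute
value at most $C^d|p|\,\zeta$.

Altogether,
\begin{equation}\label{eq:star}
L^J(hp^2)\geq\tfrac12\beta\zeta^2-C^d|p|\,\zeta,
\end{equation}
where $C$ depends neither on $J$ nor on $C_3$.

Now take $J=C_2d$. For large $d$ the index $j_0$ of (\ref{eq:early}) satisfies $\nu+2j_0\leq J-1$.
Since $\sup_B|[p]_{j_0}\circ\psi|\leq C^\Delta n_{j_0}$, we get $\zeta\geq A^{1/2}C^{-d}|p|$. As
$2k-3\geq1$, a large enough $C_3$ turns (\ref{eq:star}) into
\[
L^J(hp^2)\geq\tfrac14\beta\zeta^2\geq|p|^2.
\]
On the other hand, (\ref{eq:eisenstein}) and (\ref{eq:LJ}) give
\[
|L^J(a)|\leq C^dA^{(J+3bd)^2}|a|_{u,3d}\leq\exp(Cd^{2k-1})\,|a|_{u,3d}.
\]
Dividing $L^J$ by $\exp(Cd^{2k-1})$ completes the induction.
\end{proof}

We return to the POP. Let $I_i$ be the intersection of the primes $\fp_j$ which do not contain $g_i$,
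with $I_i=\R[x]$ if there are none. Then $g_iI_i\subset I$. For $p\in\R[x]_{d-d_i}$, let
\[
\delta_i(p):=\min\{\|p'\| \::\: p'\in\R[x]_{d-d_i},\ p-p'\in I_i\}.
\]

\begin{lemma}\label{lem:slater}
For every large $d$ there is a functional $L^*$ on $\R[x]_{2d}$ with $\|L^*\|_\infty\leq1$ and
\[
L^*(g_ip^2)\geq\exp(-Cd^\kappa)\,\delta_i(p)^2,\qquad p\in\R[x]_{d-d_i},\quad i=0,\ldots,m.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:prime}, we may apply Lemma \ref{lem:main} to the image of $x$ in $\R[x]/\fp_j$ and
to the nonzero images of the $g_i$. If $V_j$ is not hidden, then $K$ contains a smooth point of $V_j$
at which all $g_i\notin\fp_j$ are nonzero, hence positive. So we can take $\lambda\leq\kappa$ for
every $j$.

Let $L^*$ be the average of the resulting functionals, viewed on $\R[x]_{2d}$, and fix a patch $S_j$
of each $V_j$. The contribution of $V_j$ to $L^*(g_ip^2)$ is zero if $g_i\in\fp_j$, and is at least
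$\exp(-Cd^\kappa)\sup_{S_j}|p|^2$ otherwise. Lemma \ref{lem:norm}, applied to the primes defining
$I_i$, gives the result.
\end{proof}

The ball constraint enters in the next lemma. It carries information obtained at one fixed order up
to the top degree of every higher relaxation.

\begin{lemma}\label{lem:kernel}
Let $0\leq\eta\leq1$ and $y\in\cP_d(\eta)$. Then $\|y\|_\infty\leq C^d$. Moreover, there is
$\theta\in(0,1]$, depending only on the constraints, such that for all large $d$
\[
|L_y(q)|\leq C^d\eta^\theta\|q\|,\qquad q\in I\cap\R[x]_{2d}.
\]
\end{lemma}

\begin{proof}
The quadratic form $N(p)^2:=L_y(p^2)+\eta\|p\|_2^2$ is positive semidefinite on $\R[x]_d$. Therefore
\begin{equation}\label{eq:cs}
|L_y(pq)|\leq N(p)N(q)+\eta\|p\|\|q\|,\qquad p,q\in\R[x]_d.
\end{equation}
For $\deg p<d$, the constraints attached to $g_0$ and $g_m$ give
$N(px_j)^2\leq R^2N(p)^2+(n+1)\eta\|p\|^2$. By iteration,
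\begin{equation}\label{eq:ballstep}
N(px^\alpha)\leq C^d\big(N(p)+\eta^{1/2}\|p\|\big),\qquad|\alpha|\leq d-\deg p.
\end{equation}
The case $p=1$, together with (\ref{eq:cs}), gives $\|y\|_\infty\leq C^d$.

Fix a monic Gr\"obner basis of $I$ for a monomial order compatible with the degree. There is $s\geq1$
such that $-p^{2^s}\in Q$ for every element $p$ of the basis. Fix representations of these
polynomials in $Q$, and let $d$ be large enough to accommodate them. Applying $L_y$ gives
$L_y(p^{2^s})\leq C\eta$, so $N(p^{2^{s-1}})\leq C\eta^{1/2}$. By (\ref{eq:cs}) with one factor equal
to $1$,
\[
N(p^{2^{l-1}})^2\leq\sqrt2\,N(p^{2^l})+C\eta,\qquad1\leq l<s.
\]
Hence $N(p)\leq C\eta^\theta$ with $\theta=2^{-s}$. A monomial $x^\gamma$ with
$|\gamma|\leq2d-\deg p$ is a product of two monomials, of degrees at most $d-\deg p$ and $d$. So
(\ref{eq:cs}) and (\ref{eq:ballstep}) give $|L_y(px^\gamma)|\leq C^d\eta^\theta$.

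It remains to write $q\in I\cap\R[x]_{2d}$ as a combination of these $px^\gamma$ with weights of
$\ell_1$ norm at most $C^d\|q\|$. On a finite set of monomials, the monomial order is induced by a
positive weight vector. Thus there is $\varpi\in[1,\infty)^n$ such that, in the norm
$\sum_\alpha|q_\alpha|\varpi^\alpha$, the leading term of each basis element is at least twice as
large as its tail. A step of the division algorithm which subtracts $a\,px^\gamma$ then lowers this
norm by at least $|a|/2$. The initial norm is at most $C^d\|q\|$ and the remainder is zero, which
gives the required bound.
\end{proof}

\begin{theorem}\label{th:error}
Under Assumption \ref{ball}, there are $C$ and $\theta\in(0,1]$ such that, for all $d\geq d_{\min}$,
$\eta\in[0,1]$ and $y\in\cP_d(\eta)$,
\[
\min_{y'\in\cP_d}\|y-y'\|_\infty\leq\exp(Cd^\kappa)\,\eta^\theta,\qquad\text{where }\kappa\leq2n-1.
\]
\end{theorem}

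\begin{proof}
For a single order $d$, such a bound follows from the \L ojasiewicz inequality \cite{bcr} on the
compact set $\cP_d(1)$. So we may assume that $d$ is large.

By Lemma \ref{lem:kernel}, the restriction of $L_y$ to $I\cap\R[x]_{2d}$ has norm at most
$\eta_1:=C^d\eta^\theta$, and we may assume $\eta_1\geq\eta$. Extend this restriction to $\R[x]_{2d}$
with the same norm, and subtract the extension from $L_y$. The resulting functional $L'$ vanishes on
$I\cap\R[x]_{2d}$ and satisfies $\|L'-L_y\|_\infty\leq\eta_1$. In particular
$L'(g_ip^2)\geq-C\eta_1\|p\|^2$ for $p\in\R[x]_{d-d_i}$. The left side depends only on $p$ modulo
$I_i$, because $g_iI_i\subset I$. Hence
\[
L'(g_ip^2)\geq-C\eta_1\,\delta_i(p)^2.
\]
By Lemma \ref{lem:slater}, all localizing matrices of $L'':=L'+\eta_2L^*$ are positive semidefinite
for a suitable $\eta_2=\exp(Cd^\kappa)\eta_1$. Also $\|L''-L_y\|_\infty\leq2\eta_2$.

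If $\eta_2\leq1/4$, then $L''(1)\geq1/2$, and $L''/L''(1)$ is a point of $\cP_d$ at distance at most
$4\eta_2(1+\|y\|_\infty)\leq C^d\eta_2$ from $y$. If $\eta_2>1/4$, then any point of $\cP_d$ will do,
by the first assertion of Lemma \ref{lem:kernel}.
\end{proof}

\section{Proof of polynomial-time solvability}

We first record when the bound takes its best form, and provide a starting point for the algorithm.

\begin{lemma}\label{lem:one}
We have $\kappa=1$ in each of the following cases:
\begin{itemize}
\item[(a)] $K$ has an interior point;
\item[(b)] $Q$ is closed under multiplication, as happens when all constraints other than the ball
are equations, or when all products of distinct constraints are added to the description;
\item[(c)] at every point of $K$, the gradients of the equations (each counted once) and of the other
active constraints are linearly independent.
\end{itemize}
\end{lemma}

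\begin{proof}
In case (a), $I=(0)$ and $K$ is Zariski dense in $\C^n$. In case (b), the Positivstellensatz
\cite{bcr} shows that $I$ is the vanishing ideal of $K$. In both cases no component is hidden.

In case (c), note that each $V_j$ contains a point $x^*$ of $K$. Otherwise Putinar's theorem would
give $-1\in Q+\fp_j$, contradicting Lemma \ref{lem:prime}. The complex zero set of the equations
contains $V_j$ and is smooth at $x^*$. So it has a unique component $W$ through $x^*$, and
$V_j\subset W$. By linear independence, $K$ contains a nonempty open set of smooth real points of
$W$, so $K\cap W$ is Zariski dense in $W$. Then $I$ vanishes on $W$, so $V_j=W$ is not hidden.
\end{proof}

\begin{lemma}\label{lem:start}
For fixed $n$ and rational data, a rational feasible point $(z^\circ,Z^\circ)$ of $D_d$ with all
$Z_i^\circ\succeq\Id$ can be computed in time polynomial in $d$ and the bit size of the data.
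\end{lemma}

\begin{proof}
With $q=\sum_jx_j^2$, we have
\[
\sum_{k=0}^dR^{2k}=\sum_{k=0}^dq^k+g_m\sum_{0\leq l<k\leq d}R^{2(k-1-l)}q^l.
\]
By the multinomial formula, the two sums on the right have diagonal Gram matrices $G_0\succeq\Id$ and
$G_m\succeq\Id$. Set $Z_i^\circ=\Id$ for $0<i<m$, and choose a symmetric rational matrix $H$ with
\[
v_d^THv_d=f-\sum_{0<i<m}g_i\,v_{d-d_i}^Tv_{d-d_i}.
\]
Let $N$ be $1$ plus the sum of the absolute values of the entries of $H$. Take $Z_0^\circ=H+NG_0$,
$Z_m^\circ=NG_m$ and $z^\circ=-N\sum_kR^{2k}$.
\end{proof}

The following is a quantitative form of the strong duality theorem of \cite{jh}.

\begin{theorem}\label{th:size}
Under Assumption \ref{ball}, there is $C$ such that, for all $d\geq d_{\min}$, $f\in\R[x]_{2d}$ and
$\varepsilon\in(0,1]$, problem $D_d$ has a feasible point with
\[
z\geq\val P_d-\varepsilon\|f\|,\qquad\tr Z\leq\exp(Cd^\kappa)\,\varepsilon^{-C}\,\|f\|.
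\]
\end{theorem}

\begin{proof}
With the constants of Theorem \ref{th:error}, define $\eta$ by
$\exp(Cd^\kappa)\eta^\theta=\varepsilon$. Then the minimum of $L_y(f)$ over $\cP_d(\eta)$ is at least
$\val P_d-\varepsilon\|f\|$. Every point of $\cP_d$ is strictly feasible for this perturbed SDP. So
its dual
\begin{equation}\label{eq:penalty}
\sup\ \{z-\eta\,\tr Z \::\: (z,Z)\text{ feasible for }D_d\}
\end{equation}
attains the same value. An optimal point satisfies
\[
\val P_d-\varepsilon\|f\|\leq z-\eta\,\tr Z\leq z\leq\val P_d,
\]
the last inequality being weak duality. Thus $\tr Z\leq\varepsilon\|f\|/\eta$.
\end{proof}

The duality between perturbed moment constraints and the trace penalty (\ref{eq:penalty}) was used by
Lasserre and Magron \cite{lm} to model inaccurate solvers. Theorem \ref{th:error} says how small the
perturbation must be for the value of the relaxation to be preserved.

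\begin{theorem}\label{th:time}
Fix rational constraints satisfying Assumption \ref{ball}. There is a deterministic algorithm which,
given $d\geq d_{\min}$, a rational $f\in\R[x]_{2d}$ and a rational $\varepsilon>0$, returns a rational
point $(z,Z)$, exactly feasible for $D_d$, with
\[
\val P_d-\varepsilon\leq z\leq\val P_d.
\]
Its running time in the Turing model is polynomial in $d$ and in the bit size $\ell$ of
$(f,\varepsilon)$.
\end{theorem}

\begin{proof}
We use the following result \cite{gls,dkv}. Suppose that the feasible set of a rational SDP in
standard form contains a ball of radius $r_1$ and is contained in a ball of radius $r_2$, both
centered at a given rational feasible point and taken in the affine space of the equality
constraints. Then a rational feasible point within $\varepsilon$ of the optimal value can be computed
in time polynomial in $\log(r_2/r_1)$, $\log(1/\varepsilon)$ and the bit size of the data and of the
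center.

By Theorem \ref{th:size} there is an integer $C_*$ such that $D_d$ has a feasible point with
$z\geq\val P_d-\varepsilon/2$ and $\tr Z\leq2^{C_*(d^{2n-1}+\ell)}$. Let
\[
T=2^{C_*(d^{2n-1}+\ell)}+\tr Z^\circ+1,
\]
with $Z^\circ$ from Lemma \ref{lem:start}. Eliminate $z$ from $D_d$ by means of the constant
coefficient, and add the constraint $\tr Z+\tau=T$ with a slack variable $\tau\geq0$. The block
diagonal matrix formed by $Z^\circ$ and $T-\tr Z^\circ$ is feasible, and its eigenvalues are at least
$1$. So the quoted result applies with $r_1=1$, $r_2=2T$ and accuracy $\varepsilon/2$. The matrices
have size $O(d^n)$, and $T$ has polynomial bit size.
\end{proof}

The algorithm does not compute $I$, its components or any valuation. It needs only the integer $C_*$.
If $C_*$ is replaced by $d$, it needs nothing beyond its input. Its output is then always a valid
certificate, and is $\varepsilon$-optimal for all $f$ and $\varepsilon$ as soon as $d\geq C_*$.

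\section{Proof of sharpness}

For $n\geq2$, consider the POP
\begin{equation}\label{eq:example}
\begin{array}{ll}
\inf_x & -x_n\\
\mathrm{s.t.} & x_j\geq0,\quad x_j(x_{j-1}-1)\geq0,\qquad j=2,\ldots,n\\
& \frac14-\sum_{j=1}^nx_j^2\geq0.
\end{array}
\end{equation}
Its feasible set is the segment $[-\frac12,\frac12]\times\{0\}^{n-1}$, and its minimum is $0$.

\begin{lemma}\label{lem:decay}
Let $r\geq1$ and $d\geq(2n-1)r$. For POP (\ref{eq:example}), every $y\in\cP_d$ satisfies
$L_y(x_n)\leq2^{-(2r)^{2n-2}}$.
\end{lemma}

\begin{proof}
Let $\mathcal C_d$ be the cone of functionals whose localizing matrices of order $d$ are positive
semidefinite, with no normalization. Let $\gamma_j=2^{-(2r)^{2j-1}}$. We prove by induction on $j$
that
\begin{equation}\label{eq:induct}
L(x_j^{2r})\leq\gamma_j\,L(1)\qquad\text{for }L\in\mathcal C_d,\ d\geq(2j-1)r.
\end{equation}
For $j=1$ this follows from the ball constraint.

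Let $j\geq2$, and write $s=x_{j-1}$, $t=x_j$, $\gamma=\gamma_{j-1}$ and $\mu_l=L(t^l)$. The
constraints $1\geq0$ and $t\geq0$ show that $\mu_0,\ldots,\mu_{4r+2}$ are nonnegative and that
\[
\mu_l^2\leq\mu_{l-1}\mu_{l+1},\qquad1\leq l\leq4r+1.
\]
The ball constraint gives $\mu_{4r+2}\leq\mu_{4r}$, hence $\mu_{4r+1}\leq\mu_{4r}$.

Let $l<4r$ be odd. The univariate polynomial $s^{2r}-1-2r(s-1)$ is nonnegative, hence SOS. So the
constraints $t\geq0$ and $t(s-1)\geq0$ give $\mu_l\leq L(t^ls^{2r})$. The functionals
$p\mapsto L(t^{l\pm1}p)$ belong to $\mathcal C_{d-2r}$. The Cauchy--Schwarz inequality and the
induction hypothesis therefore yield
\[
\mu_l^2\leq L(t^{l-1}s^{2r})\,L(t^{l+1}s^{2r})\leq\gamma^2\mu_{l-1}\mu_{l+1}.
\]
If one of $\mu_0,\ldots,\mu_{4r+1}$ vanishes, then $\mu_1=\cdots=\mu_{4r+1}=0$. Otherwise the ratios
$\rho_l=\mu_{l+1}/\mu_l$ are nondecreasing, with $\rho_{4r}\leq1$ and $\rho_{l-1}\leq\gamma^2\rho_l$
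for odd $l<4r$. Thus $\rho_l\leq\gamma^{2r}$ for $l\leq2r$. In both cases
\[
\mu_{2r}\leq\gamma^{4r^2}\mu_0,\qquad\mu_1\leq\gamma^{2r}\mu_0.
\]
The first inequality is (\ref{eq:induct}). The second, for $j=n$, is the assertion of the lemma.
\end{proof}

\begin{lemma}\label{lem:near}
For POP (\ref{eq:example}) there are constants $C_2$, $C_3$ with the following property. Let $d$ be
large and $A=\exp(C_3d^{2n-3})$. For every integer $2\leq J\leq C_2d$ there is
$y\in\cP_d(A^{2-J^2})$ with $L_y(x_n)\geq A^{-2J}$. For $J=C_2d$ one can take $y\in\cP_d$.
\end{lemma}

\begin{proof}
Expand in powers of $t=x_n$ over $E=\R(x_1,\ldots,x_{n-1})$. The odd residue family of
$(g_0,\ldots,g_m)$ is $(1,x_{n-1}-1)$. It is strongly anisotropic, because both members are positive
on an open set. The even residue family consists of $1$ and the constraints of (\ref{eq:example}) in
$n-1$ variables. In one variable this family is $(1,\frac14-x_1^2)$, which is again positive on an
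open set. So the even family is strongly anisotropic by (\ref{eq:springer}) and induction on $n$.

The construction in the proof of Lemma \ref{lem:main} therefore applies with $k=n$, $u=x$,
$w=(x_1,\ldots,x_{n-1})$ and $b=0$. Here $|p|_{u,d}=\|p\|\leq C^d\|p\|_2$. Minimizing the right side
of (\ref{eq:star}) over $\zeta$, and taking $C_3$ large, we get
\[
L^J(g_ip^2)\geq-C^d\beta^{-1}\|p\|^2\geq-A\,\|p\|_2^2.
\]
For $J=C_2d$, the left side was shown to be nonnegative. Both residue families contain $1$, so
$L_0(1)$ and $L_1(1)$ lie in $[\beta,1]\subset[A^{-1},1]$. Finally, (\ref{eq:LJ}) gives
\[
L^J(1)=A^{J^2}L_0(1),\qquad L^J(x_n)=A^{(J-1)^2}L_1(1).
\]
Take for $L_y$ the restriction of $L^J/L^J(1)$ to $\R[x]_{2d}$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $n\geq2$. For POP (\ref{eq:example}) and all large $d$,
\[
-\exp(-cd^{2n-2})\leq\val P_d\leq-\exp(-Cd^{2n-2}).
\]
Moreover, there are $\varepsilon_d\geq\exp(-Cd^{2n-2})$ such that every feasible point of $D_d$ with
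$z\geq\val P_d-\varepsilon_d$ has
\[
\tr Z\geq\exp(cd^{2n-1}).
\]
Hence, for these constraints, $d^\kappa$ cannot be replaced by $o(d^{2n-1})$ in Theorem
\ref{th:error} or Theorem \ref{th:size}, whatever the values of $C$ and $\theta$.
\end{theorem}

\begin{proof}
Let $r=\lfloor d/(2n-1)\rfloor$ and $\varepsilon_d=2^{-(2r)^{2n-2}}$. Lemma \ref{lem:decay} gives
$\val P_d\geq-\varepsilon_d$. Lemma \ref{lem:near} with $J=C_2d$ gives the upper bound on $\val P_d$.

Now let $J=\lfloor c_0d\rfloor$, where the constant $c_0\in(0,1)$ is so small that
$A^{-2J}\geq3\varepsilon_d$ for all large $d$. Take $y$ from Lemma \ref{lem:near}. Let $(z,Z)$ be
feasible for $D_d$ with $z\geq\val P_d-\varepsilon_d\geq-2\varepsilon_d$. Applying $L_y$ to the
identity in $D_d$ gives
\[
-\varepsilon_d\geq L_y(-x_n-z)=\sum_{i=0}^m\tr\big(M_{d-d_i}(g_iy)Z_i\big)\geq-A^{2-J^2}\,\tr Z.
\]
So $\tr Z\geq\varepsilon_dA^{J^2-2}\geq\exp(cd^{2n-1})$.

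Since $\log(1/\varepsilon_d)=O(d^{2n-2})$, this proves the last assertion for Theorem \ref{th:size}.
An improvement of Theorem \ref{th:error} would carry over to Theorem \ref{th:size} by the proof of
the latter, so it is excluded as well.
\end{proof}

\section{Conclusion}

For a fixed description of the feasible set, the ball constraint recommended in \cite{jh} makes the
relaxations of Lasserre's hierarchy solvable in time polynomial in their order, however degenerate
the description is. A feasibility tolerance of $O(d^{2n-1}+\log(1/\varepsilon))$ digits always
determines the value of the relaxation to within $\varepsilon\|f\|$. POP (\ref{eq:example}) needs
this many digits, although its feasible set is a segment and its bounds converge faster than any
geometric sequence. The cost comes from components which are seen by the quadratic module but not
by the feasible set. Adding the products of the constraints removes these components, and then
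$O(d+\log(1/\varepsilon))$ digits suffice.

\end{document}
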